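# Learning with an unknown marginal measure. Optimal error estimates for piecewise polynomial classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression with bounded outputs under no further assumption on the measure $\rho$. The estimator may be an arbitrary function, and it does not know the marginal $\rho_X$. It has to compete with all functions that are approximated in $L_2(\rho_X)$, with error $Dn^{-r}$, by piecewise polynomials of degree $k$ on the dyadic partitions of $[0,1)^d$ into $n$ cubes. We find the order of the minimax expected excess error for all $d$, $k$ and $r$, up to a logarithmic factor at two values of $r$. There are three regimes, and for small $r$ the exponent depends on the degree. If $d\ge2$, it is determined by the dimension of the space of polynomials. If $d=1$, it is the same for all $k\ge1$. One estimator attains these rates for all $r$ and $D$.

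## 1. Introduction

Let $X=[0,1)^d$ and $Y=[-1,1]$. Let $\rho$ be a Borel probability measure on $X\times Y$ with marginal $\rho_X$ and regression function $f_\rho$. Unless stated otherwise, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\rho_X)$. The error of a function $f$ is
$$\mathcal E(f):=\int(f(x)-y)^2\,d\rho=\mathcal E(f_\rho)+\|f-f_\rho\|^2 .$$
An estimator $f_z$ is built from a sample $z$ of $m$ independent observations with law $\rho$. We allow randomization. Since $\mathcal E$ is convex, it can always be removed by averaging.

Konyagin and Temlyakov [KT] describe function classes by approximation properties in $L_2(\rho_X)$, the norm in which the error is measured. Such classes are wider than those defined by the uniform norm, but they depend on a measure that is usually unknown. Two kinds of results from [KT] are relevant here.

1. Suppose $f_\rho$ is approximated with error $Dn^{-r}$ by piecewise constants on given partitions into $n$ sets. Then the rate $(\ln m/m)^{2r/(1+2r)}$ is attained without knowledge of $\rho_X$ ([KT, Theorem 1.7]).
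2. Suppose nothing is assumed about $f_\rho$, so that the goal is to compete with the best function of a class $W$. If the entropy numbers of $W$ in $L_2(\rho_X)$ are $O(n^{-r})$, $r\le1$, then the rate $m^{-r/(1+r)}$ is attained by an estimator that lies in $W$ and uses $\rho_X$ ([KT, Theorems 2.4 and 3.4]).

The first setting is well understood; see [GKKW], [BCDDT], [BCDD]. In expectation, the rate $m^{-2r/(1+2r)}$ holds for any sequence of $n$-dimensional subspaces, and in particular for piecewise polynomials of any degree. For the second setting, the main general result that allows $f_z\notin W$ is due to Rakhlin, Sridharan and Tsybakov.

**Theorem 1.1 [RST].** *Let $W$ be a fixed class of functions with values in $Y$. Assume that its $\epsilon$-entropy in $L_2$ is at most $D\epsilon^{-1/r}$ for every empirical measure. Then there is an estimator for which, for all $\rho$, the quantity $E\mathcal E(f_z)-\inf_W\mathcal E$ is $O(m^{-2r/(1+2r)})$ if $r>1/2$ and $O(m^{-r})$ if $r<1/2$. For every $r\le 1/2$ there is such a class, on a countable domain, for which no estimator has a rate better than $m^{-r/(1-r)}$.*

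This theorem does not apply to classes that depend on $\rho_X$. Bartl and Mendelson [BM] obtain estimates from the $L_2(\rho_X)$ geometry of a convex class, but they assume a norm equivalence and approximate knowledge of distances. For the value of knowing $\rho_X$ in classification see [DKRZ] and [G].

In this paper we assume neither that $f_\rho$ belongs to the class nor that $\rho_X$ is known. Put $n_j:=2^{jd}$. For a nested sequence $L_0\subset L_1\subset\dots$ of finite-dimensional spaces of bounded Borel functions, define
$$W^r(\rho_X):=\{f\in L_2(\rho_X):\ d(f,L_j)_{L_2(\rho_X)}\le Dn_j^{-r},\ j=0,1,\dots\},$$
$$R_m:=\inf_{f_z}\sup_\rho\Big(E\mathcal E(f_z)-\inf_{f\in W^r(\rho_X)}\mathcal E(f)\Big).$$
The supremum is over all $\rho$ on $X\times Y$. The estimator need not belong to the class.

Our main result concerns the spaces $L_j$ of functions that are polynomials of total degree at most $k$ on each of the $n_j$ dyadic cubes of side $2^{-j}$. Set
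$$\kappa:=\begin{cases}\binom{d+k}{d},& d\ge2,\\ \min(k+1,2),& d=1,\end{cases}\qquad a:=\frac{4\kappa+4}{4\kappa+3},\quad r_1:=\frac{2\kappa}{4\kappa+4},\quad r_2:=\frac{2\kappa+1}{4\kappa+4},$$
and
$$\gamma:=\begin{cases}\dfrac{2r}{1+2r},& r\ge r_2,\\[2mm] \dfrac{4\kappa+4}{4\kappa+3}\,r,& r_1\le r\le r_2,\\[2mm] \dfrac{2\kappa r}{2\kappa-r},& 0<r\le r_1.\end{cases}\tag{1.1}$$

**Theorem 1.2.** *Let $d\ge1$, $k\ge0$, $r>0$, $D>0$, and let $L_j$ be the above spaces of piecewise polynomials. If $r\ne r_1,r_2$, then for $m\ge2$*
$$c\,m^{-\gamma}\le R_m\le C\,m^{-\gamma},$$
*where $c$ and $C$ depend on $d,k,r,D$. For $r=r_1$ and $r=r_2$ the lower estimate holds as stated, and the upper estimate holds with an extra factor $(\ln m)^a$. The upper estimates are provided by one estimator that does not depend on $r$ or $D$.*

The lower estimate remains true if the class is restricted to functions with $|f|\le1$ a.e.

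For piecewise constants, the setting of [KT, Theorem 1.7], the exponent is $2r/(1+2r)$ for $r\ge3/8$, it is $8r/7$ for $1/4\le r\le3/8$, and it is $2r/(2-r)$ for $r\le1/4$. The next theorem gives two points of comparison.

**Theorem 1.3.** *Let $L_j$ be any nested spaces with $\dim L_j\le Nn_j$ for some constant $N$. The constants below depend on $d,N,r,D$.*

*(i) We have $R_m\le Cm^{-2r/(1+2r)}$ for $r>1/2$ and $R_m\le Cm^{-r}$ for $r<1/2$. If $d\ge2$ and $L_j$ consists of the algebraic polynomials of degree less than $2^j$, then also $R_m\ge cm^{-r}$.*

*(ii) If the estimator may depend on $\rho_X$, then the expected excess error can be made at most $Cm^{-2r/(1+2r)}$ for $r>1/4$, at most $Cm^{-1/3}(\ln m)^{4/3}$ for $r=1/4$, and at most $Cm^{-r/(1-r)}$ for $r<1/4$.*

The exponents in (ii) do not involve the degree. Comparing them with (1.1), we see that ignorance of $\rho_X$ costs a power of $m$ for every $r<r_2$. The thresholds $r_2=\frac38,\frac5{12},\frac7{16},\dots$ lie between the threshold $\frac14$ of part (ii) and the threshold $\frac12$ of part (i).

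For example, let $d=2$ and $r=0.3$. Part (ii) gives the exponent $3/8$ when $\rho_X$ is known. When it is unknown, the optimal exponents are $12/35$, $6/19$ and $4/13$ for piecewise constant, affine and quadratic functions. For algebraic polynomials the optimal exponent is $3/10$.

The number $\kappa$ is the number of observations in a cube that are needed to predict anything there when $\rho_X$ is arbitrary. (Prediction from very few examples is studied for classification in [HW].) In Section 2 we prove an inequality showing that $\kappa$ observations suffice. It is the main new ingredient of the upper estimates, which are proved in Sections 3 and 4. In Section 5 we show that $\kappa-1$ observations do not suffice, and we derive the lower estimates.

All our estimates are in expectation. We do not determine the logarithmic factors at $r_1$ and $r_2$. The letters $c$ and $C$ denote positive constants that do not depend on $m$ or $\rho$.

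## 2. An inequality for finite-dimensional subspaces

Let $V$ be a finite-dimensional space of bounded Borel functions on a Borel set $Q$. For a finite measure $\mu$ on $Q$, let $P_V^\mu$ be the orthogonal projection onto $V$ in $L_2(\mu)$.

We say that $V$ has *property $(K_\kappa)$ with constant $c_0>0$* if there is a Borel function $\mathcal K:Q^{\kappa-1}\times Q\times Q\to[-1,1]$ such that
$$\int \mathcal K(s;x,x')u(x)u(x')\,d\mu^{\kappa+1}(s,x,x')\ \ge\ c_0\,\|P_V^\mu u\|_{L_2(\mu)}^{2\kappa+2}\tag{2.1}$$
for all finite measures $\mu$ and all Borel functions $u:Q\to[-1,1]$. The kernel is not allowed to depend on $\mu$.

**Theorem 2.1.** *(i) If $V$ is spanned by $N$ functions and contains the constants, then $V$ has property $(K_N)$ with a constant $c(N)$.*

*(ii) The univariate polynomials of degree at most $k$ have property $(K_2)$ with a constant $c(k)$.*

Our kernel records whether a hyperplane through sample points separates $x$ from $x'$. This statistic goes back to the interdirections of Randles [R]. We begin with a continuous form of the packing argument of Chazelle and Welzl [CW].

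For $s=(s_1,\dots,s_{N-1})\in(\mathbb R^N)^{N-1}$ put $\sigma_s(p):=\operatorname{sign}\det(s_1,\dots,s_{N-1},p)$, where $\operatorname{sign}0=0$.

**Lemma 2.1.** *Let $\mu$ be a finite absolutely continuous measure on $\mathbb R^N$, and let $\nu$ be a signed measure with $|\nu|\le\mu$. Then for every $w\in\mathbb R^N$*
$$\int\Big(\int\sigma_s\,d\nu\Big)^2d\mu^{N-1}(s)\ge c(N)\Big|\int\operatorname{sign}(w\cdot p)\,d\nu(p)\Big|^{N+1}.$$

*Proof.* Denote the absolute value on the right by $\Delta$. We may assume $\Delta>0$. Put $\tau:=\Delta/(4N)$, so that $\tau<\mu(\mathbb R^N)$. For nonzero vectors consider the pseudometric
$$\operatorname{dist}(w',w''):=\mu\{p:\operatorname{sign}(w'\cdot p)\ne\operatorname{sign}(w''\cdot p)\}.$$

We prove the following claim by downward induction on $l\le N-1$. Let $s_1,\dots,s_l$ be linearly independent and orthogonal to $w'\neq0$. Consider the tuples $(s_{l+1},\dots,s_{N-1})$ for which $s$ spans a hyperplane having a normal $w''$ with $\operatorname{dist}(w',w'')\le(N-1-l)\tau$. Then these tuples form a set of measure at least $\tau^{N-1-l}$.

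For $l=N-1$ take $w''=w'$. For $l<N-1$ choose $e\ne0$ orthogonal to $s_1,\dots,s_l,w'$, and put $w_\vartheta:=w'\cos\vartheta+e\sin\vartheta$. On $[0,\pi]$ the function $\operatorname{dist}(w',w_\vartheta)$ is continuous and nondecreasing, and it goes from $0$ to $\mu(\mathbb R^N)$. Let it equal $\tau$ at $\vartheta_0$.

The set on which $w'\cdot p$ and $w_{\vartheta_0}\cdot p$ have different signs has measure $\tau$. Almost every point $p$ of this set lies outside the span of $s_1,\dots,s_l$ and is orthogonal to some $w_\vartheta$ with $\vartheta\le\vartheta_0$. Apply the induction hypothesis to $s_1,\dots,s_l,p$ and $w_\vartheta$. The triangle inequality and Fubini's theorem give the claim.

Now take $l=0$ and $w'=w$. On a set of tuples $s$ of measure at least $\tau^{N-1}$ we have $|\int\sigma_s\,d\nu|\ge\Delta-2(N-1)\tau\ge\Delta/2$. The lemma follows. ∎

*Proof of Theorem 2.1.* Let the coordinates of $\phi:Q\to\mathbb R^N$ span $V$. We remove degeneracies by an infinitesimal perturbation, as in [EM]. Let $\eta,\eta',\eta_1,\dots,\eta_{N-1}$ be independent standard Gaussian vectors in $\mathbb R^N$, and put $s^\varepsilon:=(\phi(s_i)+\varepsilon\eta_i)_{i<N}$. Define
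$$\mathcal K(s;x,x'):=\lim_{\varepsilon\downarrow0}E\,\sigma_{s^\varepsilon}(\phi(x)+\varepsilon\eta)\,\sigma_{s^\varepsilon}(\phi(x')+\varepsilon\eta').$$
The determinants are polynomials in $\varepsilon$, so their signs are constant for small $\varepsilon>0$. Hence the limit exists by dominated convergence.

Take the images of $\mu$ and $u\mu$ under $\phi$, convolve them with the law of $\varepsilon\eta$, and apply Lemma 2.1. Letting $\varepsilon\to0$, we find that the left side of (2.1), with $\kappa=N$, is at least $c(N)\Delta_V^{N+1}$, where
$$\Delta_V:=\sup_{v\in V}\Big|\int u\operatorname{sign}v\,d\mu\Big|.$$

Let $v\in V$, $\|v\|_{L_2(\mu)}=1$, and $b>0$. The truncation of $v$ at the levels $\pm b$ equals $\frac12\int_{-b}^b\operatorname{sign}(v-y)\,dy$. It differs from $v$ by at most $v^2/(4b)$. Since $v-y\in V$, we get
$$\int uv\,d\mu\le b\Delta_V+\frac1{4b}.\tag{2.2}$$
Minimizing over $b$ gives $\|P_V^\mu u\|_{L_2(\mu)}^2\le\Delta_V$. This proves (i).

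For (ii) use the kernel of the space $V_1$ of affine functions. For all but finitely many $y$, the real roots of $v-y$ are simple. For such $y$, the function $\operatorname{sign}(v-y)$ is the sum of a constant from $\{0,\pm1\}$ and at most $k$ functions of the form $\pm\operatorname{sign}(x-x_i)$. Therefore (2.2) holds with $(k+1)\Delta_{V_1}$ in place of $\Delta_V$, and (ii) follows. ∎

## 3. Upper estimates

We work with Poisson samples. The Mecke formula and the formulas for the moments and the generating functional of a Poisson process can be found in [LP].

We first treat a single cube. Let $\Lambda$ be a finite measure on $Q\times[-1,1]$ with marginal $\mu$ and regression function $u$. Let $\Pi_1,\dots,\Pi_4$ be independent Poisson processes of intensity $\Lambda$, whose points we write as $(x,\xi)$. In the next lemma all norms and inner products refer to $L_2(\mu)$.

**Lemma 3.1.** *Let $V$ be spanned by $N$ functions and have property $(K_\kappa)$, $\kappa\le N$, with constant $c_0$. One can build a function $h$ from $\Pi_1,\dots,\Pi_4$, without knowing $\Lambda$, such that for $0\le\lambda\le1$*
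$$E\big(2\langle u,\lambda h\rangle-\|\lambda h\|^2\big)\ge c\lambda\min(T,T^{\kappa+1})-C\lambda^2\min(1,\mu(Q)).$$
*Here $T:=\|P_V^\mu u\|^2$, and $c$ and $C$ depend only on $N$ and $c_0$.*

*Proof.* Let the coordinates of $\phi$ span $V$. Put $S:=\sum_{\Pi_1}\phi(x)\phi(x)^{\mathsf T}$, and let $S^+$ be its pseudoinverse. Set $\ell(x):=\phi(x)^{\mathsf T}S^+\phi(x)$ if $\phi(x)$ lies in the range of $S$, and $\ell(x):=\infty$ otherwise. Define
$$Q_1:=\{\ell\le1\},\qquad Q_2:=Q\setminus Q_1,\qquad \bar\ell:=\min(1,\ell),\qquad\Gamma:=\int\bar\ell\,d\mu\le\mu(Q).$$

Suppose a point $x$ is added to $\Pi_1$. Its leverage in the enlarged sample is
$$\phi^{\mathsf T}(S+\phi\phi^{\mathsf T})^+\phi=\frac{\ell}{1+\ell}\ge\frac{\bar\ell}2,$$
where the fraction is $1$ if $\ell=\infty$. The leverages of the points of any sample sum to at most $N$. So the Mecke formula gives $E\Gamma\le2N$.

We use a linear estimator on $Q_1$ and the kernel $\mathcal K$ on $Q_2$:
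$$h_1(x):=1_{Q_1}(x)\,\phi(x)^{\mathsf T}S^+\!\!\sum_{(x',\xi)\in\Pi_2,\ x'\in Q_1}\!\!\xi\phi(x'),\qquad h_2(x):=1_{Q_2}(x)\sum_s\sum_{(x',\xi)\in\Pi_2,\ x'\in Q_2}\!\!\xi\,\mathcal K(s;x,x').$$
Here $s$ runs over the inputs of the ordered $(\kappa-1)$-tuples of distinct points of $\Pi_3$ that lie over $Q_2$. Finally, put
$$\chi:=\prod_{\Pi_4}\big(1-\bar\ell(x)/2\big),\qquad h:=\chi\,(h_1+h_2).$$

Write $E_1$ for the expectation given $\Pi_1$. Put $b:=\int_{Q_1}u\phi\,d\mu$ and $\Sigma:=\int_{Q_1}\phi\phi^{\mathsf T}d\mu$. The Poisson sum in $h_1$ has mean $b$ and covariance at most $\Sigma$. Also $\operatorname{tr}S^+\Sigma\le\Gamma$. Hence
$$E_1\langle u,h_1\rangle=b^{\mathsf T}S^+b=:B_1\ge0,\qquad E_1\|h_1\|^2\le\Gamma B_1+\Gamma^2.$$

Let $T_2$ be defined as $T$ is, but for the restriction of $\mu$ to $Q_2$. By (2.1), and because $|\mathcal K|\le1$ and $\mu(Q_2)\le\Gamma$,
$$E_1\langle u,h_2\rangle=:B_2\ge c_0T_2^{\kappa+1},\qquad E_1\|h_2\|^2\le C\Gamma(1+\Gamma)^{2\kappa}.$$

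Given $\Pi_1$, the factor $\chi$ is independent of $h_1$ and $h_2$. It satisfies $E_1\chi=e^{-\Gamma/2}$ and $E_1\chi^2\le e^{-3\Gamma/4}$. Therefore
$$E\langle u,h\rangle=E\,e^{-\Gamma/2}(B_1+B_2),\qquad E\|h\|^2\le C\,E\langle u,h\rangle+C\min(1,\mu(Q)).\tag{3.1}$$

Suppose $T>0$, and write $v:=P_V^\mu u/\sqrt T=w\cdot\phi$. Then $E\,w^{\mathsf T}Sw=\|v\|^2=1$. By Markov's inequality, with probability at least $1/2$ we have both $w^{\mathsf T}Sw\le4$ and $\Gamma\le8N$. The vector $b$ lies in the range of $S$, so on this event
$$\sqrt T=w\cdot b+\int_{Q_2}uv\,d\mu\le2\sqrt{B_1}+\sqrt{T_2}.$$
Thus $B_1\ge T/16$ or $T_2\ge T/4$. It follows that
$$E\langle u,h\rangle\ge c\min(T,T^{\kappa+1}),$$
and this also holds when $T=0$. By (3.1), the lemma follows once $h$ is multiplied by a small constant. ∎

We return to $X$. Given a Borel function $g:X\to[-1,1]$, put $u:=f_\rho-g$ and define the *gain* of a correction $h$ by
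$$G(h):=\mathcal E(g)-\mathcal E(g+h)=2\langle u,h\rangle-\|h\|^2 .$$
This is a concave function of $h$. Let $P_j$ be the orthogonal projection onto $L_j$, and $\tilde P_j$ the one onto $L_j+\operatorname{span}\{g\}$.

Let $1\le a\le2$. Let $\psi$ be a positive nondecreasing function such that $\psi(bq)\le b^{1/2}\psi(q)$ for $b\ge1$. We say that $\{L_j\}$ *admits corrections of type $(a,\psi)$* if the following holds. For all $g$, $j$, $t>0$ and $\epsilon>0$, one can build from a Poisson sample of intensity $t\rho$ functions $h'$ and $h''$ that satisfy, for all $\rho$,
$$EG(h')\ge c\|\tilde P_ju\|^2-Cn_j/t,\tag{A}$$
$$EG(h'')\ge c\,\epsilon\|P_ju\|-C\big((\epsilon\,\psi(n_j/t))^a+\epsilon^2\big).\tag{B}$$
The constants must not depend on $g,j,t,\epsilon$.

**Lemma 3.2.** *The piecewise polynomial spaces admit corrections of type $(a,\psi)$ with $a=\frac{4\kappa+4}{4\kappa+3}$ and $\psi(q)=\min(q^{r_1},q^{r_2})$.*

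*Proof.* By Theorem 2.1, the polynomials on each cube have property $(K_\kappa)$. Split the sample at random into four parts. Apply Lemma 3.1 on each cube with the outputs $\xi=(y-g(x))/2$, and let $h$ be twice the resulting function. The numbers $T$ of the different cubes sum to $t\|P_ju\|^2/16$.

For $0<\theta\le1$ we have $\min(T,T^{\kappa+1})\ge\theta^\kappa(T-\theta)$. Put $q:=n_j/t$ and $\bar q:=\min(1,q)$. Summing over the cubes, we obtain for $\lambda,\theta\in(0,1]$
$$EG(\lambda h)\ge c\lambda\theta^\kappa\big(\|P_ju\|^2-16\theta q\big)-C\lambda^2\bar q.\tag{3.2}$$

To get (A), adjoin $g$ to the polynomials on each cube. Theorem 2.1(i) applies to the enlarged spaces with a constant independent of $g$. Then (3.2) for these spaces, with $\lambda=\theta=1$, gives (A).

To get (B), use the inequality $\lambda\theta^\kappa\|P_ju\|^2\ge2\epsilon\|P_ju\|-\epsilon^2/(\lambda\theta^\kappa)$ in (3.2):
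$$EG(\lambda h)\ge c\,\epsilon\|P_ju\|-C\Big(\frac{\epsilon^2}{\lambda\theta^\kappa}+\lambda\theta^{\kappa+1}q+\lambda^2\bar q\Big).$$
Consider the values
$$\theta=(\epsilon^2\bar q^{\,2}q^{-3})^{1/(4\kappa+3)},\qquad\lambda=\theta^{\kappa+1}q/\bar q .$$
They make each of the three terms in parentheses equal to $(\epsilon\psi(q))^a$.

If $\lambda\le1$, then also $\theta\le1$, and (B) follows. If $\lambda>1$, then $\bar q<(\epsilon\psi(q))^a$, and we make a different choice. For $q\le1$ we take $\lambda=\theta=1$. For $q>1$ we take $h''=0$ and note that $\epsilon\|P_ju\|\le2\epsilon\le1+\epsilon^2$. In both cases (B) holds. ∎

The next theorem combines the corrections by a boosting iteration (compare [F]).

**Theorem 3.1.** *Let $\{L_j\}$ admit corrections of type $(a,\psi)$. Let $i<l$, and let $\epsilon_i,\dots,\epsilon_l$ be positive numbers. There is an estimator $f_z$ with values in $[-1,1]$ such that*
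$$E\mathcal E(f_z)-\mathcal E(f)\le C\Psi,\qquad \Psi:=\frac{n_i}m+\Big(\sum_{j=i}^l\epsilon_j\Big)^2+\Big(\sum_{j=i}^l\epsilon_j\psi(n_j/m)\Big)^a+\epsilon_l,$$
*for all $\rho$ and all $f$ satisfying $\|f-P_jf\|\le\epsilon_j$ for $i\le j\le l$. The constant $C$ depends only on $d$ and on the constants in (A) and (B).*

*Proof.* Fix $g$ with $|g|\le1$, and put $f_j:=P_jf$. We have
$$\|f-g\|^2\ge\tfrac12\|f_i-g\|^2-\epsilon_i^2,\qquad\|f_j-f_{j-1}\|\le\epsilon_{j-1},\qquad\|u\|\le2 .$$
Consequently,
$$\begin{aligned}\mathcal E(g)-\mathcal E(f)&=2\langle u,f-g\rangle-\|f-g\|^2\\&\le2\langle u,f_i-g\rangle-\tfrac12\|f_i-g\|^2+\epsilon_i^2+2\langle u,f-f_i\rangle\\&\le2\|\tilde P_iu\|^2+2\sum_{j=i+1}^l\epsilon_{j-1}\|P_ju\|+\epsilon_i^2+4\epsilon_l.\end{aligned}\tag{3.3}$$

Take a Poisson sample of intensity $t\rho$ with $t\le m$. With $j$ ranging over $i<j\le l$, put
$$A_1:=\sum_j\epsilon_{j-1},\qquad A_2:=\sum_j\epsilon_{j-1}\psi(n_j/t),\qquad\pi_j:=\frac{\epsilon_{j-1}}2\Big(\frac1{A_1}+\frac{\psi(n_j/t)}{A_2}\Big).$$
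Then $\sum_j\pi_j=1$. Let $h'$ be the correction (A) at level $i$. Let $h_j''$ be the correction (B) at level $j$ with $\epsilon=\epsilon_{j-1}/\pi_j$. This value satisfies $\epsilon\le2A_1$ and $\epsilon\psi(n_j/t)\le2A_2$.

Put $h:=\frac12h'+\frac12\sum_j\pi_jh_j''$. By the concavity of $G$,
$$EG(h)\ge\frac c2\Big(\|\tilde P_iu\|^2+\sum_j\epsilon_{j-1}\|P_ju\|\Big)-C\Big(\frac{n_i}t+A_1^2+A_2^a\Big).$$
The last term is at most $C(m/t)\Psi$, by the assumptions on $\psi$ and $a$.

Let $g^+$ be the truncation of $g+h$ to $[-1,1]$. Truncation does not increase $\mathcal E$. So (3.3) gives a constant $b\in(0,1)$, independent of $f$ and $\rho$, such that
$$E\mathcal E(g^+)-\mathcal E(f)\le(1-b)\big(\mathcal E(g)-\mathcal E(f)\big)+C(m/t)\Psi.\tag{3.4}$$

Choose $J$ with $(1-b)^J\le1/m$. Start from $g_0=0$ and perform $J$ such steps on independent Poisson samples, with
$$t_s:=\tfrac14bm(1-b/2)^{J-s},\qquad s=1,\dots,J.$$
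Since $\mathcal E(g_0)\le1$, iteration of (3.4) gives
$$E\mathcal E(g_J)-\mathcal E(f)\le\frac1m+C\Psi\sum_{s\ge0}\Big(\frac{1-b}{1-b/2}\Big)^s\le C\Psi .$$

Finally, $\sum_st_s\le m/2$. The total number of observations used is therefore at most $m$, except with probability $e^{-cm}$. Set $f_z:=0$ in the exceptional case and $f_z:=g_J$ otherwise. This adds at most $e^{-cm}\le C\Psi$ to the expected error. ∎

*Proof of the upper estimate in Theorem 1.2 for given $r$ and $D$.* It suffices to consider large $m$. Apply Lemma 3.2 and Theorem 3.1 with
$$\epsilon_j=Dn_j^{-r},\qquad n_i\asymp m^{1/(1+2r)},\qquad n_l\asymp m^{\gamma/r}.\tag{3.5}$$
The first, second and fourth terms of $\Psi$ are $O(m^{-\gamma})$.

The numbers $n_j^{-r}\psi(n_j/m)$ form a geometric progression with ratio $2^{d(r_2-r)}$ while $n_j\le m$, and with ratio $2^{d(r_1-r)}$ afterwards. Up to a constant, their sum is therefore bounded by

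- the first term, if $r>r_2$;
- the term with $n_j\asymp m$, if $r_1<r<r_2$;
- the last term, if $r<r_1$.

Since $1+2r_2=2/a$ and $1-r_1/(2\kappa)=1/a$, this term is of order $m^{-\gamma/a}$ in each case. If $r=r_1$ or $r=r_2$, there are $O(\ln m)$ terms, and each is $O(m^{-r})=O(m^{-\gamma/a})$. Raising the sum to the power $a$ completes the proof. ∎

The same proof gives this upper estimate, with $\kappa=N$, for more general nested spaces. It is enough that $L_j$ be a direct sum over a Borel partition into at most $n_j$ sets, and that each summand have dimension at most $N$ and contain the constants.

## 4. Some specifications

**A universal estimator.** Apply Theorem 3.1 to the first half of the sample with $\epsilon_j=D'n_j^{-r'}$. Do this for all of the following choices:

- powers of two $D'\in[1,m]$;
- positive multiples $r'\le\ln m$ of $1/\ln m$;
- pairs $i<l$ with $n_l\le m^3$.

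This produces $O((\ln m)^5)$ functions with values in $[-1,1]$.

Combine them on the second half of the sample by the progressive mixture rule. For $M$ given functions with values in $[-1,1]$ and a sample of size $m'$, the expected error of this rule exceeds the smallest of their errors by at most $C\ln M/m'$ (see [A]). Here this loss is $O(\ln\ln m/m)$, which is $O(m^{-\gamma})$.

Fix $r$ and $D$. For large $m$, one of the choices has $D\le D'\le2D+1$, has $r-1/\ln m<r'\le r$, and has $i,l$ as in (3.5). For this choice $n_j^{-r}\le n_j^{-r'}\le e^3n_j^{-r}$ whenever $j\le l$. So $\Psi$ changes only by a constant factor. This proves the last assertion of Theorem 1.2.

**Arbitrary subspaces.** We use a theorem of Forster and Warmuth [FW]; see also [MVZ]. For every $n$-dimensional space $L$ there is an estimator, independent of $\rho_X$, such that
$$E\mathcal E(f_z)\le\inf_L\mathcal E+CM^2n/m'$$
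whenever $|y|\le M$. Here $m'\ge1$ is the sample size and $C$ is absolute.

Apply this theorem to the residuals $y-g(x)$ of a Poisson sample, taking $h=0$ if the sample is empty. Since $E(m'+1)^{-1}\le1/t$, we obtain (A) for the space $L_j+\operatorname{span}\{g\}$. For the space $L_j$ we obtain, by concavity,
$$EG(\lambda h)\ge\lambda\big(\|P_ju\|^2-Cq\big),\qquad q=n_j/t,\quad0<\lambda\le1 .$$
Use $\lambda\|P_ju\|^2\ge2\epsilon\|P_ju\|-\epsilon^2/\lambda$ and take $\lambda=\min(1,\epsilon q^{-1/2})$. This gives (B) with $a=1$ and $\psi(q)=q^{1/2}$.

Now apply Theorem 3.1 with the choice (3.5), where $\gamma$ is replaced by $\min(r,2r/(1+2r))$. The sum in the third term of $\Psi$ is dominated by its first term if $r>1/2$, and by its last term if $r<1/2$. This proves the upper estimates of Theorem 1.3(i).

**A known marginal.** Let $\{\varphi_\nu\}$ be an orthonormal basis of $L_j$ in $L_2(\rho_X)$. Put
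$$h:=\frac1t\sum_{(x,y)}(y-g(x))\sum_\nu\varphi_\nu(x)\varphi_\nu ,$$
where the outer sum is over the Poisson sample. Then $Eh=P_ju$ and $E\|h-P_ju\|^2\le Cq$. Hence
$$EG(\lambda h)\ge\lambda\|P_ju\|^2-C\lambda^2q,\qquad 0<\lambda\le1.$$
The choice $\lambda=\min(1,(\epsilon^2/q)^{1/3})$ gives (B) with $a=4/3$ and $\psi(q)=q^{1/4}$. The same construction for $L_j+\operatorname{span}\{g\}$, with $\lambda=1$, gives (A).

The proof of Theorem 3.1 is unchanged when the corrections depend on $\rho_X$. Use (3.5), with $\gamma$ replaced by $2r/(1+2r)$ for $r\ge1/4$ and by $r/(1-r)$ for $r<1/4$. The sum is dominated by its first term if $r>1/4$ and by its last term if $r<1/4$. If $r=1/4$, it consists of $O(\ln m)$ equal terms. This proves Theorem 1.3(ii).

## 5. Lower estimates

We first show that fewer than $\kappa$ observations carry almost no information about the next output. The inputs will lie in a very thin layer around a random algebraic hypersurface, and the thickness of the layer will be unknown.

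**Lemma 5.1.** *Let $Q$ be a cube and let $\delta>0$. There is a random pair $(w,\nu)$, where $w$ is a polynomial of degree at most $k$ and $\nu$ is a probability measure on $Q$, with the following properties.*

*(i) We have $0<|w|\le1$ $\nu$-a.e. and $\int|w|\,d\nu\ge1/2$.*

*(ii) Let $p<\kappa$. Given $(w,\nu)$, draw $x_0,\dots,x_p$ independently from $\nu$, and put $y_i:=\operatorname{sign}w(x_i)$. Then for every Borel function $F$ with $|F|\le1$,*
$$\big|E\,y_0F(x_0;x_1,y_1,\dots,x_p,y_p)\big|\le\delta .$$

*Proof.* For $k=0$ take $w=\pm1$ with equal probabilities, and take any fixed $\nu$. Now let $k\ge1$. Let $V$ be the space of polynomials of degree at most $k$ if $d\ge2$, and of degree at most $1$ if $d=1$. In both cases $\dim V=\kappa$. It suffices to treat $p=\kappa-1$.

*The hypersurfaces.* After an affine change of variables we may assume $Q\supset(-1,1)^d$. Write $x=(\xi,\zeta)$, where $\xi\in U:=(-1/2,1/2)^{d-1}$ and $\zeta\in(-1,1)$. Put $v_0:=\zeta-\xi_1^k$ if $d\ge2$, and $v_0:=\zeta$ if $d=1$. Fix a complement $V_0$ of $\operatorname{span}\{v_0\}$ in $V$.

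Let $\mathcal B$ be a small open ball about $0$ in $V_0$. For $q\in\mathcal B$ the polynomial $v=v_0+q$ satisfies $\partial_\zeta v\ge1/2$ on $U\times(-1,1)$. For $\xi\in U$ and $|y|\le1/4$, the equation $v(\xi,\zeta)=y$ has a unique solution $\zeta=Z(q,\xi,y)$ in $(-1,1)$. This solution is real analytic in its arguments.

Division by $v_0$ shows that an element of $V$ vanishing on the graph of $Z(0,\cdot,0)$ is a constant multiple of $v_0$. So there are $\kappa-1$ points of this graph at which the evaluation functionals are linearly independent on $V_0$. Shrinking $\mathcal B$ and using analyticity, we obtain the following.

$(*)$ For every $q\in\mathcal B$, the evaluations at almost every $(\kappa-1)$-tuple of points of the graph of $Z(q,\cdot,0)$ are linearly independent on $V_0$.

*The random pair.* Let $M\ge2$. Take $q$ uniform in $\mathcal B$. Independently, take $\beta$ with a random sign and with $\ln|\beta|$ uniform in $(M,2M)$. Put $w:=\beta(v_0+q)$. Let $\nu$ be the law of
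$$x=(\xi,Z(q,\xi,\tau/\beta)),$$
where $\xi$ and $\tau$ are independent and uniform in $U$ and $[-1,1]$. Then $w(x)=\tau$, which gives (i).

The density of $\beta$ is proportional to $1/|\beta|$, and Lebesgue measure on $V$ is proportional to $|\beta|^{\kappa-1}d\beta\,dq$. The density of $\nu$ on its support is $\frac12|\beta|\,\partial_\zeta v$. The powers of $|\beta|$ therefore cancel in the joint Lebesgue density of $(w,x_0,\dots,x_{\kappa-1})$, which equals
$$\Phi=\text{const}\cdot1\{q\in\mathcal B,\ M<\ln|\beta|<2M\}\prod_{i=0}^{\kappa-1}\partial_\zeta v(x_i)\,1\{|w(x_i)|\le1\}.\tag{5.1}$$

*An involution.* For almost every choice of the $\kappa$ points there is a unique $w^*\in V$ such that
$$w^*(x_0)=-w(x_0),\qquad w^*(x_i)=w(x_i)\quad(i\ge1).$$
For fixed points the map $w\mapsto w^*$ is a linear involution, so it preserves Lebesgue measure. It changes the sign of $y_0F$. Let $\Phi^*$ denote $\Phi$ evaluated at $w^*$. Then
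$$|E\,y_0F|\le\tfrac12\int|\Phi-\Phi^*|=E(1-\Phi^*/\Phi)_+ .$$
It remains to show that $\Phi^*/\Phi\to1$ almost surely as $M\to\infty$.

Fix $q$, the variables $\xi$ and $\tau$ of all $\kappa$ points, the sign of $\beta$, and the number $M^{-1}\ln|\beta|\in(1,2)$. The joint law of these quantities does not depend on $M$. Write $w^*=bw+q'$ with $b\in\mathbb R$ and $q'\in V_0$. Then $(b,q')$ solves the linear system
$$b\tau_i+q'(x_i)=\tau_i^*,\qquad0\le i<\kappa,$$
where $\tau^*:=(-\tau_0,\tau_1,\dots,\tau_{\kappa-1})$.

As $M\to\infty$, the points $x_i$ converge to points of the graph of $Z(q,\cdot,0)$. By $(*)$, the vectors of values of elements of $V_0$ at the limit points almost surely form a hyperplane in $\mathbb R^\kappa$. This hyperplane does not depend on the $\tau_i$. So almost surely it contains neither $(\tau_i)$ nor $(\tau_i^*)$.

Hence the limiting system is nonsingular, $q'$ converges, and $b$ converges to a nonzero number. We have
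$$w^*=b\beta\big(v_0+q+q'/(b\beta)\big).$$
The indicators in (5.1) therefore equal $1$ at $w^*$ for large $M$, and the ratios of the derivatives tend to $1$. By dominated convergence, (ii) holds for large $M$. ∎

*Proof of the lower estimate in Theorem 1.3(i).* Let $j$ be the smallest index with $\dim L_j>m$, so that $n_j\asymp m$. Apply Lemma 5.1 to $X$ with $k=2^j-1$. Let $\rho$ be given by $x\sim\nu$ and $y=\operatorname{sign}w(x)$.

We may assume that the estimator takes values in $[-1,1]$. By part (ii) of the lemma, its average value of $\mathcal E(0)-\mathcal E(f_z)$ is at most $2\delta$. On the other hand, put $\alpha:=\min(1,Dn_j^{-r})$. The function $f:=\alpha w$ belongs to $W^r(\rho_X)$, and $\mathcal E(0)-\mathcal E(f)\ge\alpha/2$. Letting $\delta\to0$, we get $R_m\ge\alpha/2\ge cm^{-r}$. ∎

For piecewise polynomials we hide many light informative cubes among heavier cubes that contain only noise. Hiding light elements behind heavy ones is a familiar device in distribution testing; see [V].

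*Proof of the lower estimate in Theorem 1.2.* Fix an estimator with values in $[-1,1]$. Let $R\ge0$ be its worst expected excess error. Fix $n=n_j\ge2$, and put
$$\pi:=\tfrac12\min(1,m/n).$$
Let $0<\mu\le2\pi$ and $0<\alpha\le1$ be parameters.

We construct a random finite measure $\Lambda$ on $X\times Y$. One of the $n$ cubes carries an atom of mass $2m$ with output $0$. For each of the other cubes, independently, we draw a pair $(w,\nu)$ from Lemma 5.1 and then choose one of two types.

- With probability $\pi$ the cube is *noisy*. It has mass $1$, its inputs follow $\nu$, and its outputs are independent random signs.
- Otherwise the cube is *clean*. It has mass $\mu$, its inputs follow $\nu$, and $y=\operatorname{sign}w(x)$.

The total mass $|\Lambda|$ satisfies $|\Lambda|\ge2m$ and $E|\Lambda|\le4m$. Put $\rho:=\Lambda/|\Lambda|$.

Let $f$ equal $\alpha w$ on each clean cube and $0$ elsewhere. Then $f\in L_j$, $|f|\le1$ a.e., and $\|f\|^2\le\alpha^2\mu n/m$. So $f\in W^r(\rho_X)$ provided that
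$$\alpha^2\mu n/m\le D^2n^{-2r}.\tag{5.2}$$
By Lemma 5.1(i) and the inequality $\pi\le1/2$,
$$E\,|\Lambda|\big(\mathcal E(0)-\mathcal E(f)\big)\ge(n-1)\alpha\mu/4.\tag{5.3}$$

Draw a Poisson process of intensity $\Lambda$. Apply the estimator to $m$ of its points, taken at random in random order, and average over this choice. If there are fewer than $m$ points, take the zero function. Call the result $\hat f$. Since $|\Lambda|\ge2m$, for every $\Lambda$ we have
$$E\big(\mathcal E(\hat f)\mid\Lambda\big)-\mathcal E(f)\le R+e^{-m/4}.\tag{5.4}$$

We now estimate the expectation of
$$|\Lambda|\big(\mathcal E(0)-\mathcal E(\hat f)\big)=\int(2y\hat f-\hat f^2)\,d\Lambda .$$
The atom contributes at most $0$. Consider any other cube, and condition on the points outside it. These are independent of the parameters of the cube and of the points inside it.

When $p$ points fall in the cube, we can write $\hat f(x_0)=F_p(x_0;x_1,y_1,\dots,x_p,y_p)$ there. In a noisy cube the term $2y\hat f$ integrates to zero, and the observed outputs coincide with the signs of $w$ with probability $2^{-p}$. Hence, in the notation of Lemma 5.1, the expected contribution of the cube is at most
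$$\sum_{p\ge0}\frac1{p!}\,E\Big(2(1-\pi)e^{-\mu}\mu^{p+1}y_0F_p-\pi e^{-1}2^{-p}F_p^2\Big).$$

For $p<\kappa$ the expectation is at most $2\delta$, by Lemma 5.1(ii). For $p\ge\kappa$ we maximize the quadratic in $F_p$ and get at most $e2^p\mu^{2p+2}/\pi$. So the cube contributes at most
$$2e\delta+e^3\mu^{2\kappa+2}/\pi .$$

Multiply (5.4) by $|\Lambda|$, take expectations, use (5.3), and let $\delta\to0$. This gives
$$4m\big(R+e^{-m/4}\big)\ge(n-1)\,\mu\big(\alpha/4-e^3\mu^{2\kappa+1}/\pi\big).$$
Set $\alpha:=8e^3\mu^{2\kappa+1}/\pi$. Then
$$R\ge c\,\alpha\mu n/m-e^{-m/4},$$
provided that $\mu\le2\pi$, $\alpha\le1$ and (5.2) hold. For large $m$ and a sufficiently small constant $c_1$, these conditions are met by each of the following choices.

1. Take $n\asymp m^{1/(1+2r)}$ with $n\le m$, and $\mu=c_1$. This gives $R\ge cm^{-2r/(1+2r)}$.
2. Take $n\asymp m$ with $n\le m$, and $\mu=c_1m^{-2r/(4\kappa+3)}$. Then $\alpha^2\mu\asymp\mu^{4\kappa+3}$, and $R\ge c\mu^{2\kappa+2}\ge cm^{-ar}$.
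3. For $r\le r_1$, take $n\asymp m^{2\kappa/(2\kappa-r)}$ with $n\ge m$, and $\mu=c_1m/n$. Then $\alpha\asymp c_1^{2\kappa+1}n^{-r}$, and $R\ge cm^{-2\kappa r/(2\kappa-r)}$.

These are the three cases of (1.1). Since $R_m$ is nonincreasing in $m$, the estimate extends to all $m\ge2$. The proof of Theorem 1.2 is complete. ∎
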